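# On the Columns and Passes Required for Approximate Principal Components Analysis: A Sharp Threshold in the Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström and column-sampling approximations to principal components analysis (PCA) multiply an $n\times p$ data matrix and its transpose alternately by $l$ vectors, between one and three times. We ask what any method can achieve with $k$ such passes when each block of vectors may depend arbitrarily on the earlier products. We work in the Gaussian model with one uniformly oriented spike that exact PCA detects, with $k$ fixed and $n,p,l$ growing proportionally, and we find an explicit threshold $q_k$. If $l/p$ tends to a limit below $q_k$, every method returns vectors asymptotically orthogonal to the leading singular vectors. Above $q_k$, uniform column sampling with a reweighted block Krylov step, which uses the spike strength, attains positive correlation with both. The threshold decays geometrically in $k$, and is lower when sampling starts on the smaller of the two dimensions. There is a range of $l$ in which the Nyström and column-sampling approximations based on sampled covariates all fail, although the products that define them suffice.

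## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ hold $n$ observations of $p$ covariates, and let $U_1,V_1$ be its leading left and right singular vectors. When $X$ is large, these vectors are often approximated from a sample of $l$ columns. Homrighausen and McDonald (2016) compare several such approximations by the Frobenius distance between projections. For unit vectors this distance is
$$\Delta(x,y)=\|xx^\top-yy^\top\|_F=\sqrt{2-2\langle x,y\rangle^2}.$$

**Three questions.** They prove upper bounds on $\Delta$ and leave three matters unsettled. They observe that their Nyström approximations to the left singular vectors have the form $X\Psi$ for a Galerkin basis $\Psi$, and propose studying other bases. They argue informally that sampling covariates is preferable to sampling observations. They also note that an approximation might be farther from the sample component but closer to the population one. We address all three in the spiked model, mainly through a lower bound that covers every choice of bases.

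### 1.1 Approximation Methods

Let $\Phi$ select $l$ columns independently of the data, and put $x_1=X\Phi$. Write $U(A)$ for the left singular vectors of $A$. Up to the scaling of their columns, the five approximations that sample covariates are as follows.

| Target | Approximation | Products with $X$ or $X^\top$ |
|---|---|---|
| $U$ | $\hat U=U(x_1)$ | 1 |
| $V$ | $V_{nys}=X^\top U(x_1)$ and $V_{cs}=U(X^\top x_1)$ | 2 |
| $U$ | $\hat U_{nys}=XV_{nys}$ and $\hat U_{cs}=XV_{cs}$ | 3 |

Each estimates the leading singular vector by its first column. All belong to the following class.

**Definition.** A *$k$-pass method of width $l$* observes $k$ products
$$X\Psi_1,\quad X^\top\Psi_2,\quad X\Psi_3,\quad\ldots$$
Each $\Psi_j$ has $l$ columns and is any measurable function of the earlier products and an independent random seed. The method returns unit vectors $\hat u\in\mathbb R^n$ and $\hat v\in\mathbb R^p$. It may know the parameters of the model, and its computation is unrestricted.

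### 1.2 Related Work

Error bounds for particular algorithms are given by Saibaba (2019) for subspace iteration, Musco and Musco (2015) for block Krylov iteration, and Qing (2026) and Bhattacharjee et al. (2026) for column sampling. Arcolano and Wolfe (2011) compute the bias and mean squared error of the Nyström covariance estimator.

The threshold for exact PCA in the spiked model is due to Baik et al. (2005) and Paul (2007), and Onatski et al. (2013) prove contiguity below it. Our case $k=1$ is this known threshold, applied to $x_1$. Yang et al. (2021) find exact limits for PCA after a single sketch, and Mergny and Zdeborová (2026) do so for cross-covariance matrices.

The closest lower bounds concern adaptive queries. Simchowitz et al. (2018) determine, up to constant factors, how many matrix–vector products are needed to find a planted eigenvector. Chewi et al. (2023) simulate adaptive algorithms by block Krylov iteration with a larger block, and Bakshi and Narayanan (2023) apply this to low-rank approximation. Kacham and Woodruff (2023) bound the number of rounds of general linear measurements. None of these results locates a threshold when $l$ is proportional to $p$. Celentano et al. (2020) obtain exact lower bounds for first-order methods, but with a bounded number of vectors updated coordinatewise.

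Our proof borrows the idea of following a resolvent along a characteristic, on which it is nearly a martingale (von Soosten and Warzel, 2019). It also follows a posterior in continuous time, as in stochastic localization (Eldan, 2013). Our estimator is related to the Bethe Hessian (Saade et al., 2014) and to weighted PCA (Hong et al., 2023).

### 1.3 Our Contribution

Under Condition 1 below, we determine for every fixed $k$ the limiting value of $l/p$ at which a $k$-pass method can first achieve positive correlation. Block Krylov iteration attains this value at the same width and number of passes, so no choice of Galerkin bases lowers it. To our knowledge, no exact threshold over this class has been published for $k\ge2$. We do not determine the best correlation above the threshold.

## 2 Approximate PCA in the Spiked Model

**Condition 1.** The data are $X=\sqrt\beta\,uv^\top+Z$, where $u\in\mathbb R^n$, $v\in\mathbb R^p$ and $Z$ have independent standard normal entries. As $p\to\infty$,
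$$p/n\to\gamma\in(0,\infty),\qquad \beta p\to\theta\in(0,\infty),\qquad l/p\to q>0,\qquad \lambda:=\theta^2/\gamma>1 .$$

Given $v$, the rows of $X$ are independent $N(0,I+\beta vv^\top)$. They have mean zero, so we do not center them. The inequality $\lambda>1$ says that exact PCA correlates with the population direction. Write $\bar u=u/\|u\|$ and $\bar v=v/\|v\|$.

**The threshold.** Put $\ell=\theta q$. Let $D_j=\theta$ for odd $j$ and $D_j=\theta/\gamma$ for even $j$. Starting from $m_{-1}=0$, define for $j\ge0$
$$\delta_j=D_j-\lceil j/2\rceil\ell,\qquad m_j=D_j-\frac{\delta_j}{1+m_{j-1}},\qquad w_j=\frac{\delta_j}{(1+m_{j-1})^2}.\tag{1}$$
On the interval of $q\ge0$ where $\delta_1,\ldots,\delta_k>0$, set
$$\Gamma_k(q)=\Big(\theta-\frac\gamma\theta\Big)\sum_{j=1}^k\frac1{w_1^2\cdots w_{j-1}^2\,w_j},\qquad \Gamma_0=0.\tag{2}$$

By induction, $m_j$ is nonnegative and nondecreasing in $q$, and $w_j$ is strictly decreasing for $j\ge1$. Hence $\Gamma_k$ increases continuously from $1-\lambda^{-k}$ to infinity. We define **$q_k$ as the unique solution of $\Gamma_k(q)=1$**. Then $\gamma/\theta^2=q_1>q_2>\cdots$.

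The proofs use the equivalent recursion
$$h_1=\theta-\frac\gamma\theta,\qquad h_{j+1}=\frac{h_j}{w_j(w_j-h_j)}.\tag{3}$$
Since $1/h_{j+1}=w_j^2/h_j-w_j$, we have $h_1/h_{j+1}=(w_1\cdots w_j)^2(1-\Gamma_j)$. So if $\Gamma_{j-1}<1$, then $h_j>0$ and $w_j-h_j$ has the sign of $1-\Gamma_j$.

**What a pass reveals.** Put $N=n+p$, and work in $\mathbb R^n\oplus\mathbb R^p$ with
$$\xi=\begin{pmatrix}u\\v\end{pmatrix},\qquad \mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
Suppose $\delta_1,\ldots,\delta_k>0$. After removing directions already queried and adding new ones if necessary, we may take $\Psi_j$ to have $l$ orthonormal columns orthogonal to all earlier queries. Let $E_j$ project onto their span. Let $R_{-1}$ and $R_0$ project onto $\mathbb R^p$ and $\mathbb R^n$, and set
$$R_j=R_{j-2}-E_j,\qquad Y_j=R_{j-1}\mathcal XE_j .$$
Thus $R_j$ projects onto the unqueried directions on one side, and $\beta\operatorname{rank}R_j\to\delta_j$. The matrix $Y_j$ is the new information in pass $j$, since the rest of $\mathcal XE_j$ is known by symmetry.

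Given $\xi$ and the past,
$$Y_j=\sqrt\beta\,R_{j-1}\xi\xi^\top E_j+R_{j-1}GE_j\tag{4}$$
in distribution, where $G$ is a fresh standard Gaussian matrix. Indeed, by induction the noise block between $R_{j-1}$ and $R_{j-2}$ is conditionally standard Gaussian. Its restrictions to $E_j$ and $R_j$ are independent, and pass $j$ reveals only the first.

## 3 Computations

Suppose $q>q_k$. By using fewer columns if necessary, we may assume that $\delta_1,\ldots,\delta_k>0$ and
$$\Gamma_{k-1}(q)<1<\Gamma_k(q).\tag{5}$$

**Algorithm 1.**

1. Sample $l$ columns uniformly, which determines $E_1$. For $j<k$, let $E_{j+1}$ project onto the range of $Y_j$.
2. Put $\varrho_*=\{1+w_{k-1}(h_k-w_k)\}^{1/2}>1$. Set $t_j=1$ for $j<k$ and $t_k=\varrho_*^{-3/2}$.
3. Find a unit eigenvector $z$ for the smallest eigenvalue of
$$\hat H=I+\sum_{j=1}^k\Big[t_j(m_j-m_{j-2})R_{j-1}+t_j(D_{j-1}-m_{j-1})E_j-\sqrt{t_j\beta}\,(Y_j+Y_j^\top)\Big].$$
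4. Normalize $E_kz$ and $R_{k-1}z$. Return the one in $\mathbb R^n$ as $\hat u$ and the one in $\mathbb R^p$ as $\hat v$.

Step 1 is block Lanczos bidiagonalization (Golub et al., 1981). The matrix $\hat H$ is block tridiagonal on the ranges of $E_1,\ldots,E_k,Y_k$, and is at least $I$ on their orthogonal complement. Its smallest eigenvalue will be negative with high probability, so Step 3 is an eigenproblem of order at most $(k+1)l$.

## 4 Theoretical Results

Throughout, Condition 1 holds and $k$ is fixed. Proofs are in the Appendix.

**Theorem 4.1 (Lower bound).** *Suppose $q<q_k$. Consider any $k$-pass method of width $l$, possibly followed by a fixed number of further passes of width $o(p)$. Then, in probability,*
$$\Delta(\hat u,U_1)\to\sqrt2,\qquad\Delta(\hat v,V_1)\to\sqrt2 .$$
*Moreover, $\langle\hat u,\bar u\rangle^2+\langle\hat v,\bar v\rangle^2=O_P(p^{-1+\epsilon})$ for every $\epsilon>0$. No test based on the products distinguishes $X$ from $Z$ with both error probabilities tending to zero.*

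**Theorem 4.2 (Upper bound).** *Suppose $q>q_k$. There is a constant $c>0$ such that, with probability tending to one, Algorithm 1 satisfies*
$$\Delta(\hat u,U_1)\le\sqrt2-c,\qquad\Delta(\hat v,V_1)\le\sqrt2-c.$$
*Thresholding the smallest eigenvalue of $\hat H$ distinguishes $X$ from $Z$ with both error probabilities tending to zero.*

Both proofs first treat the population directions. The next statement transfers them to exact PCA. It also shows that, in this model, the sample and population targets rank methods in the same way asymptotically.

**Proposition 4.3.** *For any unit vectors $\hat u,\hat v$ computed from $X$ and an independent seed,*
$$\langle\hat v,\bar v\rangle^2=\frac{\theta^2-\gamma}{\theta(\theta+\gamma)}\langle\hat v,V_1\rangle^2+o_P(1),\qquad
\langle\hat u,\bar u\rangle^2=\frac{\theta^2-\gamma}{\theta(\theta+1)}\langle\hat u,U_1\rangle^2+o_P(1).$$

We can now compare the methods of Section 1.1 with the best possible ones.

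**Corollary 4.4.** *If $q<q_1$, the first columns of $\hat U$, $V_{nys}$ and $\hat U_{nys}$ are asymptotically orthogonal to their targets. If $q<q_2$, so are those of $V_{cs}$ and $\hat U_{cs}$. If $q>q_3$, the three products that define either $\hat U_{nys}$ or $\hat U_{cs}$ suffice for correlations with $U_1$ and $V_1$ that are bounded away from zero.*

For example, when $\gamma=1$ and $\theta=3$, solving $\Gamma_k(q)=1$ gives
$$q_1\approx0.111,\qquad q_2\approx0.0068,\qquad q_3\approx0.00061.$$
Here $\hat U_{nys}$ needs at least 180 times as many columns as the best method with the same three passes before it has any correlation with $U_1$.

**Corollary 4.5 (The value of a pass).** *For fixed $\theta$ and $\gamma$, as $k\to\infty$,*
$$q_k\sim\frac{\gamma(\lambda-1)^3}{(\theta+\gamma)^2}\,\lambda^{-k-2}.$$

A method may instead begin with $X^\top$, as it does when it samples observations. By transposition, its threshold $q_k^{row}$ for $l/p$ is obtained by exchanging the two values of $D_j$ in (1) and in the factor $\theta-\gamma/\theta=D_1-1/D_2$, while keeping $\ell=\theta q$.

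**Corollary 4.6 (Observations or covariates).** *For every $k$, we have $q_k^{row}<q_k$ if $\gamma>1$ and $q_k^{row}>q_k$ if $\gamma<1$.*

At equal width and number of passes, sampling covariates therefore gives the lower threshold when $p<n$, as in the simulations of Homrighausen and McDonald (2016). The order reverses when $p>n$.

## 5 Discussion

For the purpose of crossing the threshold in this model, the Galerkin basis behind $\hat U_{nys}$ and $\hat U_{cs}$ is already optimal. These methods lose information when they keep only the first column, because that column is chosen before the later products are seen.

The threshold marks the onset of positive correlation, and the constant in Theorem 4.2 may be small. It remains open whether block Krylov iteration also maximizes the correlation above $q_k$. Our lower bound is for alternating passes, and it does not cover a first block chosen from side information such as exact leverage scores. Correlated noise and an unknown spike strength are further directions.

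## Appendix: Proofs

For $N\times N$ matrices, write
$$\tau(A)=\beta\operatorname{tr}A,\qquad\chi_C(A,B)=\tau(CACB),\qquad\chi[A]=\chi(A,A).$$
Note that $\beta\asymp1/N$. If $C$ is symmetric and $A,B$ are orthogonal projections, then $\chi_C(A,B)=\beta\|ACB\|_F^2\ge0$.

Given $\chi=\chi_C$ and projections $P,E$ with $PE=0$, put
$$\varrho=\chi(P,E)+\sqrt{\chi[P]\chi[E]}.$$
For $t\ge0$ with $t\varrho<1$, define $\chi^t$ by
$$\chi^t(A,B)=\chi(A,B)+t\chi(A,P)\chi^t(E,B)+t\chi(A,E)\chi^t(P,B).\tag{6}$$
Taking $A=P,E$ gives a linear system with determinant at least $(1-t\varrho)^2$, so the solution exists and is unique. On a finite list of matrices containing $P$ and $E$, it is $\chi^t=(I-t\chi J)^{-1}\chi$. Here $J$ has ones in positions $(P,E)$ and $(E,P)$ and zeros elsewhere. Therefore $\frac d{dt}\chi^t=\chi^tJ\chi^t$.

Section A.1 shows that a pass with $\varrho<1$ leaves the posterior approximately Gaussian and updates $\chi$ by (6). Sections A.2 and A.3 show that no choice of queries reaches $\varrho=1$ when $q<q_k$.

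### A.1 One pass

Let $G(t)$ be an $N\times N$ matrix of independent standard Brownian motions. Let $\mathbb Q$ be the law of the path $Y(t)=PG(t)E$.

**Lemma A.1.** *Fix an integer $r\ge6$ and constants $K,\epsilon>0$ and $T\in(0,1]$. Suppose $C\succ0$, $\tau(C^r)\le K$ and $T\varrho\le1-\epsilon$. There are a constant $K'$ and a matrix $C'\succ0$, determined by the path on $[0,T]$, for which the following hold uniformly in $C,P,E$.*

*(a) With $\mathbb Q$-probability tending to one, $\tau(C'^r)\le K'$ and*
$$C'^{-1}=C^{-1}+T(bP+aE)-\sqrt\beta\,\{Y(T)+Y(T)^\top\},$$
*where $a=\tau(CP)+o_P(1)$ and $b=\tau(CE)+o_P(1)$ are nonnegative scalars.*

*(b) Under $\mathbb Q$, for nonrandom $A$,*
$$\tau(C'A)=\tau(CA)+O_P(\|A\|N^{-1}\log N).$$
*For nonrandom projections $A,B$, we have $\chi_{C'}(A,B)=\chi^T(A,B)+o_P(1)$.*

*(c) Under $\mathbb P$, let $\xi\sim N(0,C)$ and $Y(t)=t\sqrt\beta P\xi\xi^\top E+PG(t)E$. Under $\tilde{\mathbb P}$, let $Y\sim\mathbb Q$ and $\xi\mid Y\sim N(0,C')$. For each $M>0$ there is a constant $K_M$ such that every event $\mathcal A$ satisfies*
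$$\mathbb P(\mathcal A)\le K'/M^2+K_M\{\tilde{\mathbb P}(\mathcal A)+o(1)\}^{1/2}.$$

*Proof.* Put $W=\sqrt\beta(Y+Y^\top)$. Solve, path by path,
$$H(t)=C^{-1}+\int_0^t(b_sP+a_sE)\,ds-W(t),$$
where $C(t)=H(t)^{-1}$, $a_t=\tau(C(t)P)$ and $b_t=\tau(C(t)E)$. The coefficients are locally Lipschitz. So there is a unique positive definite solution up to the first time $\sigma_0$ at which $\tau(C(t)^r)=\log N$.

For any matrix $A$,
$$dW\,A\,dW=\{\tau(EA)P+\tau(PA)E+\beta(PA^\top E+EA^\top P)\}\,dt.\tag{7}$$
Suppressing the argument $t$, Itô's formula gives
$$dC=C\,dW\,C+\beta\,C(PCE+ECP)C\,dt.\tag{8}$$

*Error terms.* Apply Itô's formula to $\tau(CA_1\cdots CA_\nu)$, where $\|A_i\|\le1$ and $\nu\in\{1,2,r\}$. By Hölder's inequality for traces, the martingale part has quadratic variation at rate $O(\beta^2\tau(C^{2\nu+2}))$. The drift in (8) and the transposed terms in (7) contribute a drift of size $O(\beta\tau(C^{\nu+2}))$.

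Before $\sigma_0$, we have $\tau(C^i)=O(\log N)$ for $i\le r$, and $\|C\|^r=O(N\log N)$. By Doob's inequality, the accumulated error on $[0,T\wedge\sigma_0]$ is $O_P(N^{-1}\log N)$ for $\nu\le2$. For $\nu=r$, both rates are $O(N^{-1+2/r}\log^3N)$, so the accumulated error is $o_P(1)$.

*Main terms.* For $\nu=1$ there is no other term. For $\nu=2$, take the list of matrices $I,P,E,A,B$. The first two terms of (7) give
$$\chi_{C(t)}=\chi+\int_0^t\chi_{C(s)}J\chi_{C(s)}\,ds+o_P(1).$$
The exact solution $\chi^t$ is bounded on $[0,T]$. Gronwall's inequality, applied in a unit neighborhood of that solution, gives $\chi_{C(t)}=\chi^t+o_P(1)$ uniformly on $[0,T\wedge\sigma_0]$. In particular, $\tau(C(t)^2)=\chi_{C(t)}[I]$ is bounded by a constant with probability tending to one.

For $\tau(C^r)$, a pair of factors at distance $i$ contributes the drift
$$\tau(EC^{i+1})\tau(PC^{r-i+1})+\tau(PC^{i+1})\tau(EC^{r-i+1})\le\tau(C^{i+1})\tau(C^{r-i+1}).$$
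By log-convexity of moments, this is at most $\tau(C^2)\tau(C^r)$. Gronwall's inequality now bounds $\tau(C(t)^r)$ by a constant $K'/2$ with probability tending to one. On that event $\sigma_0>T$ for large $N$.

Let $\sigma$ be the first time at which $\tau(C(t)^r)\ge K'$ or $|a_t-a_0|+|b_t-b_0|\ge\sqrt\beta$, capped at $T$. We have shown that $\mathbb Q(\sigma<T)\to0$. Taking $C'=C(\sigma)$ proves (a) and (b).

*Change of measure.* Put $a^*=\beta\|P\xi\|^2$ and $b^*=\beta\|E\xi\|^2$. Given $\xi$, the likelihood ratio of the path under $\mathbb P$ against $\mathbb Q$ is
$$L_t=\exp\{\tfrac12\xi^\top W(t)\xi-ta^*b^*/(2\beta)\}.$$
Let $S_t=\frac12\int_0^t\operatorname{tr}(C\,dW)$, so that $d\langle S\rangle_t=\chi_{C(t)}(P,E)\,dt$. By (7),
$$d\log\det H=\beta^{-1}a_tb_t\,dt-d\langle S\rangle_t-2\,dS_t.$$
Let $\varphi_t$ be the $N(0,C(t))$ density. On the $\sigma$-field generated by $\xi$ and the stopped path,
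$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\frac{\varphi_0(\xi)L_\sigma}{\varphi_\sigma(\xi)}
=\exp\Big\{S_\sigma+\tfrac12\langle S\rangle_\sigma-\frac1{2\beta}\int_0^\sigma(a^*-a_t)(b^*-b_t)\,dt\Big\}.$$

Under $\mathbb P$, the variables $a^*,b^*$ have means $a_0,b_0$ and variances $2\beta\chi[P]$ and $2\beta\chi[E]$. Outside an event of probability $O(M^{-2})$, both lie within $M\sqrt\beta$ of their means. The integral term is then at most $(M+1)^2/2$ in absolute value.

Since $\langle S\rangle_\sigma$ is bounded, $\exp(S_\sigma+\frac12\langle S\rangle_\sigma)$ has a bounded second moment under $\mathbb Q$. The event $\mathcal A\cup\{\sigma<T\}$ belongs to the stopped $\sigma$-field. Applying Cauchy–Schwarz to it proves (c), after enlarging $K'$. ∎

### A.2 An inequality for arbitrary queries

**Lemma A.2.** *Let $P,E,R$ be mutually orthogonal projections and let $\chi=\chi_C$. Suppose $s>0$, $0<h<w\le\chi[R]$, and*
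$$\chi[E+R+sP]-2s\le h.$$
*Then $\varrho\le1-(w-h)/(2s)$, and some $s'\in(0,1/w]$ satisfies*
$$\chi^1[P+s'R]-2s'\le\frac h{w(w-h)}.$$

*Proof.* Put $F=E+sP$, $\omega=\chi[R]$ and $\eta=\chi(F,R)\ge0$. The hypothesis gives
$$\kappa:=2s-\chi[F]\ge\omega+2\eta-h\ge w-h.$$
The inequality of arithmetic and geometric means gives $\chi[F]\ge2s\varrho$. This proves the first claim.

Let $s'=1/(\omega+\eta)$ and $B=P+s'R$, and consider
$$g(y,x)=\chi[B+yP+xE]-2xy.$$
Take $y=\chi^1(E,B)$ and $x=\chi^1(P,B)$. Then (6) reads $\chi^1(A,B)=\chi(A,B+yP+xE)$ for all $A$. It follows that $(y,x)$ is a critical point of $g$, with value $\chi^1[B]$. Since $g$ is convex in its first argument,
$$\chi^1[B]\le g(sx-1,x)=-\kappa x^2+2(1+s'\eta)x+s'^2\omega\le\frac{(1+s'\eta)^2}{\omega+2\eta-h}+s'^2\omega.$$
Substituting the value of $s'$,
$$\chi^1[B]-2s'\le\frac{\omega+2\eta}{(\omega+\eta)^2}\cdot\frac h{\omega+2\eta-h}\le\frac h{\omega(\omega-h)}\le\frac h{w(w-h)}.\qquad∎$$

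### A.3 Proof of Theorem 4.1

Since $q<q_k$, we have $0<h_j<w_j$ for $j\le k$. Using an independent Brownian bridge, extend each observation (4) to a path on $[0,1]$ of the form in Lemma A.1(c). Let $\mathbb P_j$ be the law of $\xi$, the seed and the first $j$ paths. Let $\mathbb Q$ be the law of the seed and the paths when the method is run on $Z$.

Fix $r\ge6$ and put $C_0=I$. Conditionally on the past, let $C_j$ be the matrix that Lemma A.1 produces from
$$(C,P,E,T)=(C_{j-1},R_{j-1},E_j,1).$$
The induction below supplies the constants for the lemma. Where its hypotheses fail, set $C_j=C_{j-1}$. Under $\tilde{\mathbb P}_j$, draw the seed and the first $j$ paths from $\mathbb Q$, and then draw $\xi\sim N(0,C_j)$.

We prove four statements by induction. The last three hold with $\mathbb Q$-probability tending to one, for a constant $K_j$.

(i) $\mathbb P_j$ is contiguous to $\tilde{\mathbb P}_j$. That is, $\tilde{\mathbb P}_j(\mathcal A)\to0$ implies $\mathbb P_j(\mathcal A)\to0$.

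(ii) We have $\tau(C_j^r)\le K_j$ and
$$C_j^{-1}=I+\sum_{i\le j}\big[\hat b_iR_{i-1}+\hat a_iE_i-\sqrt\beta(Y_i+Y_i^\top)\big],\tag{9}$$
where $\hat a_i=\tau(C_{i-1}R_{i-1})+o_P(1)$ and $\hat b_i=\tau(C_{i-1}E_i)+o_P(1)$ are nonnegative.

(iii) $\hat m_j:=\hat b_j+\hat b_{j-2}+\cdots\le m_j+o_P(1)$, where the sum runs over positive indices.

(iv) Some $s_j\in(0,K_j]$ satisfies $\chi_{C_j}[R_{j-1}+s_jR_j]-2s_j\le h_{j+1}+o_P(1)$.

For $j=0$ these hold with $s_0=\gamma/\theta$. Suppose they hold through $j-1$.

Each $Y_i$ maps one of $\mathbb R^n,\mathbb R^p$ into the other. So (9) gives
$$R_jC_{j-1}^{-1}R_j=(1+\hat m_{j-1})R_j.$$
The compression of the inverse of a positive definite matrix dominates the inverse of its compression. Hence $R_jC_{j-1}R_j\succeq R_j/(1+\hat m_{j-1})$, and
$$\tau(C_{j-1}R_j)\ge\frac{\delta_j}{1+m_{j-1}}-o_P(1),\qquad\chi_{C_{j-1}}[R_j]\ge w_j-o_P(1).\tag{10}$$

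Apply Lemma A.2 with $(P,E,R)=(R_{j-1},E_j,R_j)$ and $s=s_{j-1}$. By (iv) and (10), we may take $h=h_j+o_P(1)$ and $w=w_j-o_P(1)$. The lemma bounds $\varrho$ away from one, so Lemma A.1 applies with probability tending to one. Its part (a) gives (ii). Its part (b) and Lemma A.2 give (iv).

Part (b) also shows that, once a projection $A$ has been determined, later passes change $\tau(C_iA)$ by $o_P(1)$. Therefore
$$\hat m_j=\tau\big(C_{j-1}(E_j+E_{j-2}+\cdots)\big)+o_P(1)=D_j-\tau(C_{j-1}R_j)+o_P(1).\tag{11}$$
Together with (10), this gives (iii).

For (i), extend $\tilde{\mathbb P}_{j-1}$ by the true conditional law of the $j$th path given $\xi$ and the past. Call the result $\mathbb P_j^*$. Applying a common Markov kernel preserves contiguity, so $\mathbb P_j$ is contiguous to $\mathbb P_j^*$. Now average Lemma A.1(c) over the past, using Jensen's inequality, and let $N\to\infty$ and then $M\to\infty$. This shows that $\mathbb P_j^*$ is contiguous to $\tilde{\mathbb P}_j$, which completes the induction.

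For a further pass of width $o(p)$,
$$\chi[E]+\chi(P,E)\le\tau(C^2E)\le\sqrt{\tau(C^4)\tau(E)}=o_P(1).$$
Thus $\varrho=o_P(1)$, and (i) and (ii) persist.

Let $j$ be the last pass. Under $\tilde{\mathbb P}_j$, given the observations, $\langle\hat u,u\rangle$ and $\langle\hat v,v\rangle$ are centered normal variables. Their variances are at most $\|C_j\|=O_P(N^{1/r})$. Contiguity preserves $O_P$ bounds, and $\|u\|^2,\|v\|^2\asymp N$ with high probability. Since $r$ is arbitrary, the bound on the population correlations follows. Proposition 4.3 gives the limits of $\Delta$. Finally, (i) makes the law of the observations contiguous to $\mathbb Q$, which excludes a consistent test. ∎

### A.4 Proof of Theorem 4.2

By (5), the preceding induction applies to the first $k-1$ passes. Take $r=6$.

*The Krylov queries give equality.* For $i<k$, the matrix $Y_i$ has rank $l$ almost surely, and $Y_i=E_{i+1}Y_iE_i$. So for $j\le k$, equation (9) gives
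$$C_{j-1}R_j=\frac{R_j}{1+\hat m_{j-1}},\qquad C_{j-1}R_{j-1}=\frac{R_{j-1}}{1+\hat m_{j-2}}.$$
Thus (10) holds with equality up to $o_P(1)$. By (11) and induction, $\hat m_j\to m_j$ for $j<k$. Lemma A.1(b) then gives, for $j\le k$,
$$\tau(C_{j-1}R_{j-1})\to D_{j-1}-m_{j-1},\qquad\tau(C_{j-1}E_j)\to m_j-m_{j-2}.\tag{12}$$

The form $\chi_{C_{j-1}}$ is diagonal on $R_{j-1},E_j,R_j$. We claim that its diagonal tends to $(w_{j-1},e_j,w_j)$, where
$$e_j=h_j+1/w_{j-1}-w_j.$$
Only the middle entry needs proof. For $j=1$ its limit is $\ell=e_1$. If the claim holds at $j<k$, then (6) gives
$$\chi_{C_j}[R_{j-1}]\to\frac{w_{j-1}}{1-w_{j-1}e_j}=\frac1{w_j-h_j}=h_{j+1}+\frac1{w_j}.$$
Subtracting $\chi_{C_j}[R_{j+1}]\to w_{j+1}$ proves it at $j+1$. At pass $k$ we therefore have $\varrho^2\to w_{k-1}e_k=\varrho_*^2$.

*The last pass.* Write $C=C_{k-1}$, $P=R_{k-1}$, $E=E_k$ and $t=t_k$. Our choice of $t$ gives
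$$t\varrho_*<1<t\varrho_*^2.$$
The true law $\mathbb P_k$ is contiguous to $\mathbb P_k^*$, so we work under the latter. Given the past, $\xi\sim N(0,C)$ and $Y_k=\sqrt\beta P\xi\xi^\top E+PGE$.

Regard $\sqrt t\,PGE$ as the endpoint of a Brownian path on $[0,t]$. Lemma A.1 with $T=t$ produces a matrix $C'\succ0$ that is conditionally independent of $\xi$. Put $f=\sqrt\beta P\xi$ and $g=\sqrt\beta E\xi$. By (9) and (12),
$$\hat H=C'^{-1}-\sqrt t\,(fg^\top+gf^\top)+o_P(1)\tag{13}$$
in operator norm.

Given the past and the noise, a quadratic form $\beta\xi^\top A\xi$ has mean $\tau(AC)$ and variance at most $2\beta\tau(ACA^\top C)$. If $A$ is a product of projections and at most two factors $C'$, Hölder's inequality bounds the mean by a constant and the variance by $O(\beta)$. In particular, $\|C'f\|$ and $\|C'g\|$ are bounded by a constant with probability tending to one.

Apply Lemma A.1(b) to $PCP$ and $ECE$, whose norms are $O(N^{1/6})$, and recall that $ECP=0$. We obtain
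$$f^\top C'f\to w_{k-1},\qquad g^\top C'g\to e_k,\qquad f^\top C'g\to0.$$
The vector $\zeta=C'(f/\sqrt{w_{k-1}}+g/\sqrt{e_k})$ thus has bounded norm and satisfies
$$\zeta^\top\hat H\zeta\to2-2\sqrt t\,\varrho_*<0.$$
So $\lambda_{\min}(\hat H)\le-c_1$ with probability tending to one, for a constant $c_1>0$. Since $C'\succ0$, equation (13) forces
$$2\sqrt t\,\langle z,f\rangle\langle z,g\rangle\ge c_1-o_P(1).$$

Both conclusions transfer to the true law, under which $\|f\|^2+\|g\|^2\le\beta\|\xi\|^2\to\theta+\theta/\gamma$. Hence $\sqrt\beta\,|\langle Pz,\xi\rangle|$ and $\sqrt\beta\,|\langle Ez,\xi\rangle|$ are bounded away from zero. Normalizing $Pz$ and $Ez$ only increases these quantities. Proposition 4.3 gives the bounds on $\Delta$.

When the algorithm is run on $Z$, equation (13) holds without the rank-two term. Then $\lambda_{\min}(\hat H)\ge-o_P(1)$, so thresholding at $-c_1/2$ is a consistent test. ∎

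### A.5 Proof of Proposition 4.3

We use two published facts. Consider independent $N(0,I+\theta_p\bar v\bar v^\top)$ observations with $p/n\to\gamma$ and $\theta_p\to\theta>\sqrt\gamma$. Then the first two sample eigenvectors satisfy, in probability,
$$\langle\bar v,V_1\rangle^2\to\frac{\theta^2-\gamma}{\theta(\theta+\gamma)},\qquad\langle\bar v,V_2\rangle^2\to0.$$
See Paul (2007), and the results of Bloemendal et al. (2016) on outlier and non-outlier eigenvectors. We apply these facts conditionally on $v$.

Given $X$ and $\|v\|$, the direction $\bar v$ has density proportional to $\exp(\kappa\|X\bar v\|^2)$ on the sphere, for some $\kappa>0$. Sign changes show that its second-moment matrix is diagonal in an eigenbasis $V_1,\ldots,V_p$ of $X^\top X$. Exchanging two coordinates shows that the diagonal entries are ordered as the eigenvalues are. Therefore
$$\mathbb E\big(\langle\hat v,\bar v\rangle-\langle\hat v,V_1\rangle\langle V_1,\bar v\rangle\big)^2\le\mathbb E\langle\bar v,V_2\rangle^2\to0.$$
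This proves the first identity. Transposition replaces $(\theta,\gamma)$ by $(\theta/\gamma,1/\gamma)$ and gives the second. ∎

### A.6 Proofs of the corollaries

*Corollary 4.4.* The first columns of $\hat U$, $V_{nys}$ and $\hat U_{nys}$ need one pass of width $l$ and at most two of width one. Those of $V_{cs}$ and $\hat U_{cs}$ need two passes of width $l$ and at most one of width one. So Theorem 4.1 applies with $k=1$ and $k=2$, respectively.

The products defining either full matrix $\hat U_{nys}$ or $\hat U_{cs}$ determine $x_1$, $X^\top x_1$ and $XX^\top x_1$. These determine the three passes of Algorithm 1, also when it starts from a subset of the sampled columns. Theorem 4.2 gives the last claim. ∎

For the other two corollaries, rewrite (2) as
$$\Gamma_k=(1-\lambda^{-1})\sum_{j=1}^k\lambda^{1-j}\pi_j,\qquad\pi_j=\prod_{i=1}^j\frac{D_i}{w_i}\prod_{i=1}^{j-1}\frac{D_i}{w_i}\ge1.\tag{14}$$

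*Corollary 4.5.* At $\ell=\theta q_k$,
$$\lambda^{-k}=(1-\lambda^{-1})\sum_{j\le k}\lambda^{1-j}(\pi_j-1).$$
The term $j=1$ shows that $\ell=O(\lambda^{-k})$. Equation (1) gives $m_j\le\lceil j/2\rceil\ell+D_jm_{j-1}$. Hence $m_j$ and $\pi_j-1$ are $O(\ell\lambda^{j/2})$, uniformly in $j\le k$.

Let $m_j'$ be the derivative of $m_j$ in $\ell$ at zero, so that $m_j'=\lceil j/2\rceil+D_jm_{j-1}'$. Dominated convergence gives
$$\frac{\lambda^{-k}}{\theta q_k}\to(\lambda+1)\sum_{i\ge1}\lambda^{-i}\Big(\frac{\lceil i/2\rceil}{D_i}+2m_{i-1}'\Big).$$
Put $A=\sum_{i\ge1}i\lambda^{1-2i}=\lambda^3/(\lambda^2-1)^2$. The sums $S_o,S_e$ of $\lambda^{-j}m_j'$ over odd and even $j$ satisfy
$$S_o=A+S_e/D_2,\qquad S_e=A/\lambda+S_o/D_1.$$
The limit is therefore
$$(\lambda+1)\Big\{\frac A{D_1}+\frac A{\lambda D_2}+\frac{2(S_o+S_e)}\lambda\Big\}=\frac{\lambda^2(1+D_2)^2}{(\lambda-1)^3D_2}.$$
Substituting $D_2=\theta/\gamma$ finishes the proof. ∎

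*Corollary 4.6.* Put $M_j=\prod_{i=1}^j(1+m_i)$ and $\varepsilon_j=\prod_{i=1}^j\delta_i/D_i$, with empty products equal to one. Then
$$\pi_j=\frac{M_{j-1}^2M_{j-2}^2}{\varepsilon_j\varepsilon_{j-1}},\qquad M_j=(1+D_j)M_{j-1}-\delta_jM_{j-2}.$$
Induction on the second identity gives $M_{2i}=M_{2i-1}+(1+D_2)B_i$, where $B_0=0$ and
$$\begin{aligned}B_{i+1}&=\{\lambda+(i+1)\ell\}B_i+(i+1)\ell M_{2i-1},\\ M_{2i+1}&=\{1+(i+1)\ell\}M_{2i-1}+(1+D_1)(1+D_2)B_i.\end{aligned}$$
Thus $B_i\ge0$, $M_{2i+1}$ and $\varepsilon_{2i}$ are unchanged when $D_1$ and $D_2$ are exchanged. In the ordering with $D_1<D_2$, each $M_{2i}$ is at least as large as in the other ordering, and each $\varepsilon_{2i+1}$ is smaller. So every $\pi_j$ is at least as large, and $\pi_1$ is strictly larger.

At the threshold for $D_1<D_2$, the other ordering also has $\delta_1,\ldots,\delta_k>0$, and by (14) it has $\Gamma_k<1$. Its threshold is therefore strictly larger. Finally, $D_1<D_2$ means that the first block lies in the space of smaller dimension. ∎
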